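# Dimension-dependent minimax exponents in the ill-conditioned generalized random dot product graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized random dot product graph represents the vertices of a network by points in $\mathbb R^d$ with an inner product of signature $(p,q)$. Yan and Levin proved two-to-infinity minimax lower bounds for this model that grow as the square root of the condition number. We determine how far these bounds can be improved below the spectral threshold, when $d$ is fixed and all edge probabilities are of the same order. Let $\lambda\ge1$ bound the moduli of the nonzero eigenvalues from below, and let the expected degrees be of order $\kappa\lambda$, so that $\kappa$ bounds the condition number. If $p\ge2$, $q\ge1$ and $C\lambda\le\kappa\le c\sqrt{n/\log n}$, the minimax risk of subspace estimation is
$$\min\{\kappa n^{-1/2},\ n^{-1/4}(\kappa/\lambda)^{d/2}\}$$
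up to a factor $O(\sqrt{\log n})$, and the rate for latent positions is $\sqrt\lambda$ times larger. Thus the dimension enters the exponent of the condition number. For the remaining signatures with $d\ge2$, the subspace rate in this regime is $\sqrt{\kappa/n}$. The lower bounds compare two planted models by way of a third whose latent positions are complex.

## 1 Introduction

Many analyses of network data begin by assigning a vector to each vertex. The generalized random dot product graph (GRDPG; Rubin-Delanchy et al., 2022) gives these vectors a population target: edges are independent, and their probabilities form a matrix $P$ of rank $d$ with $p$ positive and $q$ negative eigenvalues. When conclusions are drawn about individual vertices, the relevant error is the largest error of any row, that is, the two-to-infinity norm.

Yan and Levin (2023) studied the limits of estimation in this norm. For matrices with condition number at most $\kappa$ and nonzero eigenvalues of modulus at least $\lambda$, where $3d\le\kappa=o(n)$ and $3\kappa\lambda\le n$, they obtained the lower bounds
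$$\sqrt{\frac{\kappa(\lambda\wedge\log n)}{n}}\qquad\text{and}\qquad\sqrt{\frac{\kappa(\lambda\wedge\log n)}{\lambda n}}\tag{1}$$
for the latent positions and the singular subspace, respectively. They left tightness for growing $\kappa$ open, and discussed it for networks whose edge probabilities have a common order $\rho$.

For such networks, the standard upper bounds require $\lambda\gtrsim\sqrt{n\rho}$, or equivalently $\kappa\lesssim\lambda$ (Chen, Chi, Fan and Ma, 2021; Rubin-Delanchy et al., 2022; Liu et al., 2026). This is the spectral threshold, below which signal eigenvalues are smaller than the norm of the noise. For Gaussian noise, Yan and Levin (2024) proved a lower bound below the threshold. With noise variance $\rho$, it is at most of the order of the second expression in (1). They raised the questions of whether it is attainable and of how the condition number interacts with coherence.

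In this paper we study the network model below the threshold, with $d$ fixed and edge probabilities of a common order. For $p\ge2$ and $q\ge1$, Theorems 1 and 2 give lower bounds that can exceed (1) by powers of $n$, with exponents depending on $d$. Theorem 3 matches them up to $O(\sqrt{\log n})$ when leverage scores are at most $c/\log n$. For latent positions, it also requires that the class allow leverage $n^{-1/2}$.

Several ideas are borrowed. Moment matching is a standard route to lower bounds (Lepski et al., 1999), and exponents that depend on a number of atoms are familiar from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). Closest in spirit is Kong and Valiant (2018), who estimate the explained variance of a regression from spectral moments when its coefficients cannot be estimated. Our estimator uses random colorings, as in Alon et al. (1995), and asymmetry to remove bias, as in Chen, Cheng and Fan (2021) and Yan and Levin (2025).

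Two further steps are needed. First, our lower bound compares two planted models, each of which may be far from an Erdős–Rényi graph. Rush et al. (2022) treat problems of this type for low-degree tests. We bound the total variation distance itself, using a complex-valued mixture. Second, our upper bound uses rare colorings that balance the unknown eigenvectors almost exactly.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius, nuclear and entrywise maximum norms, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. A symmetric matrix has spectral decomposition $P=P_+-P_-$, and $|P|=P_++P_-$. The orthogonal group is $\mathbb O_d$ and the imaginary unit is $\mathrm i$. Unless stated otherwise, positive constants $c,C$ and implied constants depend only on $(p,q)$, and $n$ is sufficiently large in terms of $(p,q)$.

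## 2 Low-rank Models and Loss Functions

Given a symmetric $P\in[0,1]^{n\times n}$, we observe a symmetric adjacency matrix $A$ with independent entries $A_{ij}\sim\operatorname{Bern}(P_{ij})$ for $i<j$. Write $P=U\Lambda U^T$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns and $\Lambda$ lists the positive and then the negative eigenvalues. The latent positions are the rows $x_i$ of $X=U|\Lambda|^{1/2}$. If $u_i$ is the $i$-th row of $U$, the *leverage* of vertex $i$ is $\|u_i\|^2$.

**Definition 1.** Let $d=p+q$. The class $\mathcal H=\mathcal H_{p,q}(\rho,\lambda,\mu)$ consists of the symmetric matrices $P$ with exactly $p$ positive and $q$ negative eigenvalues such that
$$\frac\rho4\le P_{ij}\le\frac{3\rho}4\ \text{ for all } i,j,\qquad \min_k|\Lambda_{kk}|\ge\lambda,\qquad \|U\|_{2,\infty}^2\le\frac\mu n.$$

Taking $\mu=n$ removes the coherence constraint. Put
$$\sigma=\sqrt{n\rho},\qquad \kappa=\frac{n\rho}{\lambda},\qquad \theta=\frac\kappa\lambda=\frac{\sigma^2}{\lambda^2},\qquad \ell=\frac{\mu\wedge\kappa^2}{n}.$$
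The largest eigenvalue of $P\in\mathcal H$ equals $\|P\|$ and lies in $[n\rho/4,3n\rho/4]$. Hence the condition number is at most $\kappa$, and $\mathcal H$ is a subclass of the parameter space of Yan and Levin (2023). Our lower bounds therefore apply to their space. Our upper bounds concern $\mathcal H$ only.

We use their two losses, and define
$$\mathfrak R_{\rm lat}=\inf_{\hat X}\sup_{P\in\mathcal H}\mathbb E\min_{W\in\mathbb O_p\times\mathbb O_q}\|\hat X-XW\|_{2,\infty},\qquad
\mathfrak R_{\rm sub}=\inf_{\hat U}\sup_{P\in\mathcal H}\mathbb E\min_{W\in\mathbb O_d}\|\hat U-UW\|_{2,\infty}.$$
The lower bounds allow arbitrary $n\times d$ estimates. The upper bounds use the factors of an estimate $\hat P\in\mathcal H$.

**Observation 1.** For $P\in\mathcal H$ and any $t>0$,
$$\|u_i\|^2\le\ell,\qquad \|x_i\|^2\le\frac{n\rho^2}{\lambda},\qquad \|x_i\|^2\le\frac{t\mu}n+\frac{n\rho^2}t.$$

*Proof.* We have $(P^2)_{ii}\le n\rho^2$ and $\|x_i\|^2=|P|_{ii}$. Now use $UU^T\preceq P^2/\lambda^2$, $|P|\preceq P^2/\lambda$ and $|P|\preceq tUU^T+P^2/t$. ∎

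## 3 Main Results

Throughout, we assume for a sufficiently large constant $C_0$ that
$$0<\rho\le1,\qquad\lambda\ge1,\qquad\kappa\ge C_0\lambda,\qquad C_0\le\mu\le n.\tag{2}$$
The rates are expressed through
$$r(t)=\min\left\{\frac\mu n,\ \frac{n\rho^2}{t^2},\ \frac1{\sqrt n}\Big(\frac{\sigma}{t}\Big)^{2d}\right\},\qquad r_\star=\max_{\lambda\le t\le\sigma}t\,r(t).\tag{3}$$

**Theorem 1.** If $p\ge2$, $q\ge1$ and (2) holds, then $\mathfrak R_{\rm lat}\gtrsim\sqrt{r_\star}$. In particular,
$$\mathfrak R_{\rm lat}\gtrsim\sqrt\lambda\,\min\left\{\sqrt{\frac\mu n},\ \frac\kappa{\sqrt n},\ \frac1{n^{1/4}}\Big(\frac\kappa\lambda\Big)^{d/2}\right\}.$$

The proof is in Appendix A. Informally, we perturb the constant matrix by a random matrix $M$ of rank $d-1$, in which one vertex has leverage of order $\alpha$. Signed counts of $j$-cycles through that vertex measure the $j$-th moment of its spectral measure, with squared signal-to-noise ratio about $n\alpha^2\theta^{-j}$. Cycles have length at least three, so the first two moments are not seen. With eigenvalues of both signs, we can build two measures with $d-1$ atoms and different masses whose moments agree for $3\le j\le2d-1$. The first informative length is then $2d$, which gives the last term in (3).

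### 3.1 Illustrative Examples

The rates in these examples combine Theorem 1 with Theorem 3 below, which defines the constant $c_0$. We take $p\ge2$ and $q\ge1$.

**Example 1 (consistency depends on the dimension).** Let $\lambda=n^{2/5}$, $\kappa=n^{19/45}$ and $\mu=n$, so that $\rho=n^{-8/45}$. The first bound in (1) is $n^{-13/45+o(1)}$ in every dimension. The minimax risk is
$$\mathfrak R_{\rm lat}=n^{\min\{2d-9,\,22\}/180+o(1)}.$$
It tends to zero for $d=3,4$ and to infinity for $d\ge5$.

**Example 2 (dense networks).** Let $\rho=\lambda=1$ and $\mu=c_0n/\log n$. The maximum in (3) occurs at $t=n^{1/2-1/(4d)+o(1)}$, and $\mathfrak R_{\rm lat}=n^{1/4-1/(8d)+o(1)}$.

### 3.2 Singular Subspace Estimation

The same construction gives a bound for the subspace.

**Theorem 2.** If $p\ge2$, $q\ge1$ and (2) holds, then
$$\mathfrak R_{\rm sub}\gtrsim\sqrt{r(\lambda)}=\min\left\{\sqrt{\frac\mu n},\ \frac\kappa{\sqrt n},\ \frac1{n^{1/4}}\Big(\frac\kappa\lambda\Big)^{d/2}\right\}.$$

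For instance, take signature $(2,1)$, constant $\rho$, $\kappa=n^a$ with $1/2<a<1$, and $\mu=c_0n/\log n$. The second bound in (1) is $n^{a-1+o(1)}$, whereas Theorem 2 gives $n^{\min\{0,\,3a-7/4\}+o(1)}$.

The condition on the signature is necessary.

**Proposition 1.** Suppose that (2) holds, $d\ge2$, and either $q=0$ or $p=1$. Then $\mathfrak R_{\rm sub}\asymp\sqrt{(\mu\wedge\kappa)/n}$ and $\mathfrak R_{\rm lat}\lesssim\sqrt\rho$.

### 3.3 Upper Bounds

**Theorem 3.** Suppose that $p\ge2$, $q\ge1$, (2) holds, and $\mu\wedge\kappa^2\le c_0n/\log n$ for a sufficiently small constant $c_0$. Then
$$\mathfrak R_{\rm sub}\lesssim\sqrt{r(\lambda)\log n}.$$
If also $\mu\ge\sqrt n$, then $\mathfrak R_{\rm lat}\lesssim\sqrt{r_\star\log n}$.

The proof is in Appendix B. It needs no gaps between the nonzero eigenvalues, which may have different orders of magnitude.

**Corollary 1.** Let $p\ge2$, $q\ge1$, $\mu=n$, $\lambda\ge1$ and $C_0\lambda\le\kappa\le\sqrt{c_0n/\log n}$. With $\varepsilon=\min\{\kappa n^{-1/2},n^{-1/4}(\kappa/\lambda)^{d/2}\}$,
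$$\varepsilon\lesssim\mathfrak R_{\rm sub}\lesssim\varepsilon\sqrt{\log n},\qquad \varepsilon\sqrt\lambda\lesssim\mathfrak R_{\rm lat}\lesssim\varepsilon\sqrt{\lambda\log n}.$$

*Proof.* The first term in (3) is inactive for $t\ge\lambda$. Hence $t\,r(t)$ is decreasing, and $r_\star=\lambda r(\lambda)=\lambda\varepsilon^2$. ∎

**Remark 1.** The bound on $\mu\wedge\kappa^2$ cannot be dropped. Take signature $(2,1)$, $\mu=n$ and $\kappa\ge8\sqrt n$. Let $y_1=y_2=0$, and let $y_3,\dots,y_n$ be independent and uniform on $\{\pm\rho/4\}$. For $i=1,2$, set $P^{(i)}=\frac\rho2\mathbf 1\mathbf 1^T+e_iy^T+ye_i^T$. With high probability, $\mathbf 1/\sqrt n$, $e_i$ and $y/\|y\|$ are nearly orthonormal. Since $\|y\|\ge(2-o(1))\lambda$, we then have $P^{(i)}\in\mathcal H$.

Averaging over $y$ gives the same Erdős–Rényi law for both values of $i$, while vertex 1 has leverage $1$ or $O(1/n)$. Thus $\mathfrak R_{\rm sub}\asymp1$, although $r(\lambda)\asymp n^{-1/2}$ when $\rho=1$ and $\theta$ is a large constant.

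## 4 Discussion

Under the conditions of Theorem 3, the bounds (1) can be replaced by those of Theorems 1 and 2, and no further improvement beyond $O(\sqrt{\log n})$ is possible on $\mathcal H$. The dependence on dimension comes from one vertex of large leverage. Our results do not settle the conjecture of Yan and Levin (2023) on improving spectral upper bounds for nearly incoherent matrices.

Several questions remain. We have not closed the logarithmic gap, treated growing $d$, or proved a matching latent position bound for $\mu<\sqrt n$. Our estimator uses the parameters of $\mathcal H$ and searches over that class, and we do not know whether a polynomial-time method attains the same rates throughout.

## A Proofs of the Lower Bounds

### A.1 Constructing Two Spectral Measures

For a real vector $s$ and a possibly complex vector $b$ of the same length, write
$$m_j(s,b)=\sum_kb_k^2s_k^j,\qquad m_-(s,b)=\sum_{k:\,s_k<0}b_k^2|s_k|.$$

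**Lemma 1.** Let $p\ge2$ and $q\ge1$. There are $s,b,s',b'\in\mathbb R^{d-1}$ such that $s$ and $s'$ each have $p-1$ positive and $q$ negative entries, all of modulus at least 2, and their respective moments satisfy
$$m_1=m_1'=0,\qquad m_j=m_j'\quad(3\le j\le2d-1),\qquad m_0>m_0',\qquad m_->m_-'.$$

*Proof.* Fix distinct numbers $\zeta_k$, of which $2(p-2)$ are positive and $2(q-1)$ are negative. For $(x_1,x_2)$ near $(1,2)$ and small $\epsilon>0$, let
$$\Omega(t)=(t-x_1)(t+1)(t-x_2)(t+2)\prod_k(1-\epsilon t/\zeta_k).$$
Let $\nu$ be the signed measure with mass $-6/(t^3\Omega'(t))$ at each of the $2d-2$ roots $t$. The residues of $t^{j-3}/\Omega(t)$ sum to zero when $0\le j-3\le2d-4$. Hence $\int t^j\,d\nu=0$ for $3\le j\le2d-1$. The masses alternate in sign along each half-line. Therefore each of the Jordan parts $\nu_+,\nu_-$ has $p-1$ atoms on the positive half-line and $q$ on the negative half-line.

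The mass at $\zeta_k/\epsilon$ is $\epsilon^6$ times a smooth nonvanishing function of $(x_1,x_2,\epsilon)$. At $(x_1,x_2,\epsilon)=(1,2,0)$, the four remaining atoms give
$$\nu_+=\delta_1+\delta_{-1},\qquad\nu_-=\tfrac1{16}(\delta_2+\delta_{-2}).$$
The functions $f_\pm=\log\big(\int_{t<0}|t|\,d\nu_\pm\big/\int_{t>0}t\,d\nu_\pm\big)$ thus extend smoothly to $\epsilon=0$, where
$$f_+=\log\frac{x_1^2(x_2-x_1)(x_1+2)}{1+x_2},\qquad f_-=\log\frac{x_2^2(x_2-x_1)(x_2+1)}{4(2+x_1)}.$$
Both vanish at $(1,2)$, and their gradients there are $(4/3,2/3)$ and $(-4/3,7/3)$. The Jacobian determinant is 4. By the implicit function theorem, for small $\epsilon>0$ we can choose $(x_1,x_2)$ near $(1,2)$ so that both measures have first moment zero.

As $\epsilon\to0$, their masses tend to $2$ and $1/8$, and the integrals $\int_{t<0}|t|\,d\nu_\pm$ tend to $1$ and $1/8$. Fix a small $\epsilon$. Take $s,s'$ to be four times the locations of the atoms of $\nu_+,\nu_-$, and $b,b'$ to be the square roots of their masses. ∎

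### A.2 Bounding the Total Variation Distance

Let $\gamma$ be the Gauss–Hermite quadrature law with $2d+1$ nodes. It is symmetric and bounded, and it shares its first $4d$ moments with $N(0,1)$. Fix $0<\alpha\le r(\lambda)$. Given $(s,b)$, let $g_1,\dots,g_{n-1}$ have independent coordinates with law $\gamma$, put $g_n=\sqrt{n\alpha}\,b$, and define
$$M(s,b)_{vw}=\frac\lambda n\sum_ks_kg_{vk}g_{wk}.\tag{4}$$
For a bounded random symmetric matrix $M$, possibly complex, define a complex measure on graphs $a$ by
$$\mathbb Q_M(a)=\mathbb E\prod_{e}(\rho/2+M_e)^{a_e}(1-\rho/2-M_e)^{1-a_e},$$
where $e$ ranges over unordered pairs of distinct vertices. Write $\|\mathbb Q\|_1=\sum_a|\mathbb Q(a)|$.

**Lemma 2.** Let $M$ and $N$ be independent, with $M$ real and $\|M\|_{\max}\le\rho/4$. Then
$$\|\mathbb Q_{M+N}-\mathbb Q_M\|_1\le\|\mathbb Q_{2N}-\mathbb Q_0\|_1.$$

*Proof.* Consider the following Markov kernel on graphs. Draw $M$. Independently for each $e$, keep $a_e$ with probability $1/2$, and otherwise replace it by a $\operatorname{Bern}(\rho/2+2M_e)$ variable. Given $M$, this maps a product measure with means $\rho/2+2N_e$ to one with means $\rho/2+N_e+M_e$. By linearity, this also holds for complex $N_e$. The kernel therefore maps $\mathbb Q_{2N}$ to $\mathbb Q_{M+N}$ and $\mathbb Q_0$ to $\mathbb Q_M$. Markov kernels contract $\|\cdot\|_1$. ∎

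**Lemma 3.** Fix $s$, $b$ and $J\ge3$ such that $m_j(s,b)=0$ for $3\le j<J$, and let $N=M(s,b)$. For sufficiently large $\theta$ and $n$,
$$\|\mathbb Q_{2N}-\mathbb Q_0\|_1^2\le\exp\{C(\theta^{-3}+n^{-1}+n\alpha^2\theta^{-J})\}-1.$$
Here the constants depend on $s,b,J$ and $d$.

*Proof.* For an edge set $F$, put $w(F)=\mathbb E\prod_{e\in F}\big(2N_e/\sqrt{(\rho/2)(1-\rho/2)}\big)$. These are the coefficients of $\mathbb Q_{2N}/\mathbb Q_0$ in the orthonormal basis formed by products of standardized edge indicators. By Cauchy–Schwarz,
$$\|\mathbb Q_{2N}-\mathbb Q_0\|_1^2\le\sum_{F\ne\emptyset}|w(F)|^2.$$
Regard $F$ as a graph on the endpoints of its edges, and let $F^\circ$ be this graph with vertex $n$ deleted. Since $g_n$ is deterministic, $w(F)$ factors over the components of $F^\circ$, each taken with its edges to $n$. The sum is therefore at most $e^\Xi-1$, where $\Xi$ is the sum of $|w(F)|^2$ over nonempty $F$ with $F^\circ$ connected.

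By symmetry of $\gamma$, $w(F)=0$ unless every vertex other than $n$ has even degree in $F$. In that case the neighbors of $n$ are exactly the odd-degree vertices of $F^\circ$, so $F^\circ$ determines $F$. If $F^\circ$ has $m\ge1$ edges and $h$ odd-degree vertices, boundedness of $\gamma$ gives
$$|w(F)|^2\le\Big(\frac C{n\theta}\Big)^m\Big(\frac{C\alpha}\theta\Big)^h,\qquad\frac\alpha\theta\le\min\{\theta^{-1},n^{-1/2}\theta^{d-1}\}\le n^{-1/(2d)}.$$

Every connected graph with $m$ edges is the image of a rooted plane tree with $m$ edges: take a spanning tree and attach each remaining edge as a new leaf. The map on vertices is injective exactly when the graph is a tree. Thus there are at most $4^mn^{m+1}$ choices of $F^\circ$ that are trees, and at most $4^m(m+1)^2n^m$ others. We distinguish three cases.

1. Graphs that are not trees contribute at most $\sum_{m\ge3}(m+1)^2(C/\theta)^m\le C\theta^{-3}$.

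2. Trees with $h\ge4d$ contribute at most $n(Cn^{-1/(2d)})^{4d}\sum_{m\ge1}(C/\theta)^m\le C/n$.

3. In a tree with $h<4d$, every degree is at most the number of leaves, and hence at most $h$. Every vertex other than $n$ then has degree at most $4d$ in $F$, so $w(F)$ is unchanged if $\gamma$ is replaced by $N(0,1)$. Wick's formula writes $w(F)$ as a sum over pairings of the edges at these vertices. Since $F^\circ$ is a tree, each pairing splits $F$ into cycles through $n$. A cycle of length $j\ge3$ contributes a multiple of $m_j(s,b)$. Hence $w(F)=0$ unless $m\ge J-2$. As $h\ge2$, these trees contribute at most
$$n(C\alpha/\theta)^2\sum_{m\ge J-2}(C/\theta)^m\le Cn\alpha^2\theta^{-J}.$$

Adding the three contributions bounds $\Xi$. ∎

### A.3 Completing the Proofs

*Proof of Theorems 1 and 2.* We choose a small constant $\delta$, then a small constant $c_1$, and then a large $C_0$. Put $\alpha=c_1r(\lambda)$. Since $nr(\lambda)\ge C_0$, we may assume $1/n\le\delta\alpha$. With the vectors of Lemma 1, take independent matrices
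$$M=M(s,b),\qquad M'=M(s',b'),\qquad M''=M(s,\mathrm ib).$$
For $v,w<n$,
$$|M_{vw}|\le C\rho/\kappa,\qquad|M_{nv}|\le C\lambda\sqrt{\alpha/n}\le C\sqrt{c_1}\,\rho,\qquad M_{nn}=\lambda\alpha m_1=0.$$
Thus $\|M\|_{\max}\le\rho/4$, and likewise for $M'$. Our two priors are the laws of $P=\frac\rho2\mathbf 1\mathbf 1^T+M$ and $P'=\frac\rho2\mathbf 1\mathbf 1^T+M'$.

*Indistinguishability.* Both $M+M''$ and $M'+M''$ have the form (4), with concatenated parameters. Their moments are $m_j-m_j$ and $m_j'-m_j$, which vanish for $3\le j<2d$. By Lemma 2,
$$\begin{aligned}\|\mathbb Q_M-\mathbb Q_{M'}\|_1&\le\|\mathbb Q_M-\mathbb Q_{M+M'+M''}\|_1+\|\mathbb Q_{M+M'+M''}-\mathbb Q_{M'}\|_1\\&\le\|\mathbb Q_{2(M'+M'')}-\mathbb Q_0\|_1+\|\mathbb Q_{2(M+M'')}-\mathbb Q_0\|_1.\end{aligned}$$
Since $n\alpha^2\theta^{-2d}\le c_1^2$, Lemma 3 makes this at most 1. The two laws of $A$ are therefore within total variation distance $1/2$.

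*Membership in $\mathcal H$.* Write $P=ZDZ^T$, where $Z$ has rows $z_v=(1,g_v)/\sqrt n$ and $D=\operatorname{diag}(n\rho/2,\lambda s)$. We have $\|z_n\|^2=1/n+\alpha m_0$. By the law of large numbers, $\|Z^TZ-I\|\le\delta$ with probability at least $0.99$.

On this event take the QR factorization $Z=OL$, with positive diagonal in $L$. Then $\|L-I\|\le C\delta$. Moreover $Le_1=e_1$, since the first column of $Z$ is a unit vector. Consequently
$$P=O(LDL^T)O^T,\qquad\|LDL^T-D\|\le C\delta\lambda.$$
All diagonal entries of $D$ have modulus at least $2\lambda$, so Weyl's inequality gives the required signature and eigenvalue bound. The rows of $O$ are $L^{-T}z_v$, whence $\|u_v\|^2=(1+O(\delta))\|z_v\|^2\le\mu/n$. Thus $P\in\mathcal H$ on this event.

*Separation.* The map $K\mapsto K_-$ is 1-Lipschitz in Frobenius norm, because $K_-$ is the projection of $-K$ onto a convex cone. On the same event, therefore,
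$$\|u_n\|^2=\alpha(m_0+O(\delta)),\qquad(P_-)_{nn}=\lambda\alpha(m_-+O(\delta)).$$
The same statements hold for $P'$ with primed moments. For small $\delta$, the values of $\|u_n\|$ under the two priors are separated by $c\sqrt\alpha$, and those of $\sqrt{(P_-)_{nn}}$ by $c\sqrt{\lambda\alpha}$.

The subspace loss is at least the error in $\|u_n\|$. The latent position loss is at least the error in the norm of the last $q$ coordinates of $x_n$, and that norm is $\sqrt{(P_-)_{nn}}$. Threshold an estimate of either quantity at the midpoint of its gap. Under one of the priors, the resulting test errs with probability at least $1/4$. It therefore errs on the event above with probability at least $0.24$. This proves
$$\mathfrak R_{\rm sub}\gtrsim\sqrt{r(\lambda)},\qquad\mathfrak R_{\rm lat}\gtrsim\sqrt{\lambda r(\lambda)}.$$

Finally, given $t\in[\lambda,\sigma]$, apply the last bound with $\lambda$ replaced by $t'=t\wedge(\sigma/\sqrt{C_0})\ge\lambda$. This shrinks the class and preserves (2). Since $r$ is nonincreasing, $t'r(t')\ge t\,r(t)/\sqrt{C_0}$. Maximizing over $t$ completes the proof. ∎

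*Proof of Proposition 1.* If $q=0$, then $|P|_{ii}=P_{ii}\le\rho$. If $p=1$, then $|P|_{ii}\le2(P_+)_{ii}\le2(P^2)_{ii}/\|P\|\le8\rho$. In both cases $\|x_i\|^2\le8\rho$ and $\|u_i\|^2\le(\mu\wedge8\kappa)/n$. Using any fixed member of $\mathcal H$ as the estimate gives the upper bounds.

For the lower bound, let all $d-1$ entries of $s=s'$ equal $2$ if $q=0$, and $-2$ if $p=1$. Take $b=e_1$, $b'=0$ and $\alpha=c_1(\mu\wedge\kappa)/n$. Since $\kappa^2=n\rho\theta$, we have $\alpha\le r(\lambda)$ and $n\alpha^2\theta^{-3}\le c_1^2$. Also $|M_{nn}|\le2c_1\rho$. Lemma 2 with first matrix zero, and Lemma 3 with $J=3$, show that both laws are close to $\mathbb Q_0$. Membership and the separation of $\|u_n\|$ follow as above. ∎

## B Proof of Theorem 3

In Sections B.1 and B.2 we assume $\rho\ge n^{-1/2}\log n$. Section B.3 shows that a constant estimator suffices otherwise.

### B.1 Constructing the Estimator

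A *design* $\omega$ consists of a partition $[n]=V_0\cup V_1\cup V_2\cup V_3$ and weights $\beta_1,\dots,\beta_n$. Let $\pi$ be the law under which each vertex chooses its part uniformly and $\beta_v\sim N(1,1/(64\log n))$, all independently.

For a design with positive weights and a symmetric matrix $M$, define
$$M^\omega_{vw}=4\sqrt{\beta_v\beta_w}\,M_{vw}\quad\text{if }(v,w)\in(V_1\times V_2)\cup(V_2\times V_3)\cup(V_3\times V_1),$$
and $M^\omega_{vw}=0$ otherwise. For $i\in V_0$, let $M^{\omega,i}\in\mathbb R^n$ have entries $2\sqrt{\beta_v/3}\,M_{iv}\mathbb I\{v\notin V_0\}$. Put $R_M(y)=(I-M^\omega/(\mathrm iy))^{-1}$, and define
$$T_{ij}(y)=\sum_{v\ne w}A^{\omega,i}_vR_A(y)_{vw}A^{\omega,j}_w,\qquad\tau_{ij}(y;P)=(P^{\omega,i})^T(R_P(y)-I)P^{\omega,j}.$$
Set $T_{ij}(y)=0$ if its inverse does not exist. Call $\omega$ *stable for $P$* if all its weights lie in $[1/2,3/2]$ and $R_P(y)$ exists with norm at most 3 for all $y\ge1$.

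The next two lemmas are proved in Appendix C.

**Lemma 4.** For every $k$ there is $L_0=L_0(k)$ with the following property. Given $a_1,\dots,a_n$ in the unit ball of $\mathbb R^k$ and $i,j\in[n]$, there is a set $S\supseteq\{i,j\}$ with $|S|\le L_0\log n$ such that, with $\pi$-probability at least $n^{-L_0}$, we have $S\subseteq V_0$, all weights lie in $[1/2,3/2]$, and
$$\Big\|4\sum_{v\in V_l}\beta_va_v-\sum_{v\notin S}a_v\Big\|\le n^{-10},\qquad l=1,2,3.$$

**Lemma 5.** There are a constant $C_1\ge1$ and, for each $L$, a constant $C_L$ with the following property. Suppose that $\rho\ge n^{-1/2}\log n$, $\omega$ is stable for $P\in\mathcal H$, $i,j\in V_0$ and $y\ge C_1\sigma$. Then for large $n$, with probability at least $1-n^{-L}$ over $A$,
$$|T_{ij}(y)-\tau_{ij}(y;P)|\le C_L\rho\sqrt{n\log n}.\tag{5}$$

Take $k=2d^2$, $L=L_0+14$ and $c_0=1/(4L_0)$, where we may assume $L_0\ge1$. A design *rejects* a candidate in $\mathcal H$ if it is stable for that candidate and (5), evaluated at the candidate, fails for some $i,j\in V_0$ and some integer $y\in[C_1\sigma,n]$. A candidate *survives* if the designs rejecting it have $\pi$-measure less than $n^{-L_0}/2$.

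Let $\hat P$ be any survivor, or a fixed member of $\mathcal H$ if there is none. By a union bound, Fubini's theorem and Markov's inequality, the true $P$ survives with probability at least $1-2n^{-11}$.

### B.2 Comparing Two Survivors

Suppose that $P$ and $\hat P$ both survive, and use hats for quantities associated with $\hat P$. Fix $i,j$, and take $S$ from Lemma 4 with $a_v=(u_vu_v^T,\hat u_v\hat u_v^T)$. Then $\ell|S|\le1/4$. Define
$$G=U_{S^c}^TU_{S^c}\succeq I/2,\qquad B=P_{S^cS^c},\qquad Y=U_{S^c}G^{-1}U_S^T.$$
We have $P_{S^cS}=BY$ and $P_{SS}=Y^TBY$. The columns of $Y$ lie in the range of $B$ and have squared norm at most $2\ell$. The $d$ nonzero eigenvalues of $B$ are those of $G^{1/2}\Lambda G^{1/2}$, so they have modulus at least $\lambda/2$. The largest is at least $|S^c|\rho/4\ge\sigma$.

Taking inverses on the range of $B$, put
$$\Phi(z)=Y^TB^3(z-B)^{-1}Y,\qquad\Gamma(z)=Y^TB(B-z)^{-1}Y.$$
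The identity $t^3/(z-t)=-t^2-tz-z^2t/(t-z)$ gives
$$\Phi(z)=\Phi(0)-zP_{SS}-z^2\Gamma(z).\tag{6}$$

**Step 1: balanced designs measure $\Phi$.** Take a design with the properties in Lemma 4. Let $Z_l$ have rows $2\sqrt{\beta_v}\,u_v\mathbb I\{v\in V_l\}$, and let $Z=Z_1+Z_2+Z_3$. With $Z_4=Z_1$,
$$P^\omega=\sum_{l=1}^3Z_l\Lambda Z_{l+1}^T,\qquad P^{\omega,a}=Z\Lambda u_a/\sqrt3\quad(a\in S),\qquad\|Z_l^TZ_l-G\|\le n^{-10}.$$

Suppose first that $Z_l^TZ_l=G$ exactly. Apart from a zero block, $P^\omega$ is then orthogonally similar to the Kronecker product of a cyclic permutation of order three with $G^{1/2}\Lambda G^{1/2}$. It is normal, and its eigenvalues are real multiples of cube roots of unity. These are at distance at least $y/2$ from $\mathrm iy$, so $\|R_P(y)\|\le2$. Moreover $P^\omega Z=Z\Lambda G$, so for $a,b\in S$ and $m\ge1$,
$$(P^{\omega,a})^T(P^\omega)^mP^{\omega,b}=u_a^T\Lambda G(\Lambda G)^m\Lambda u_b=(Y^TB^{m+2}Y)_{ab}.$$
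Thus the rational functions $\tau_{ab}(y;P)$ and $\Phi(\mathrm iy)_{ab}$ have the same expansion at infinity, and coincide.

In general, replacing $Z_l$ by $Z_l(Z_l^TZ_l)^{-1/2}G^{1/2}$ produces exact balance and changes $P^\omega$ and $P^{\omega,a}$ by $O(n^{-9})$. Hence $\omega$ is stable for $P$, and $\tau_{ab}(y;P)=\Phi(\mathrm iy)_{ab}+O(n^{-8})$. The same holds for $\hat P$.

These designs have measure at least $n^{-L_0}$, so one of them rejects neither matrix. With $\eta=\sqrt{\log n/n}$, it follows that
$$\|\Phi(\mathrm iy)-\hat\Phi(\mathrm iy)\|_{\max}\le C\eta\sigma^2,\qquad C_1\sigma\le y\le n.\tag{7}$$
To pass from integer to real $y$, we used that the columns of $BY$ have squared norm at most $n\rho^2$. This bounds the derivative of each entry by $n\rho^2/y\le\eta\sigma^2$.

**Step 2: extrapolation toward zero.** Let $f$ be any entry of $\Phi-\hat\Phi$. Then $f(z)=g(z)/\prod_{m=1}^{2d}(z-t_m)$, where the $t_m$ are the nonzero eigenvalues of $B$ and $\hat B$, and $g$ is a polynomial of degree less than $2d$. By (7),
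$$|g(z)|\le C\eta\sigma^2\prod_m(\sigma+|t_m|)\qquad\text{for }z\in\mathrm i[C_1\sigma,2C_1\sigma].$$
Rescale by $\sigma$ and use the equivalence of norms on polynomials of degree less than $2d$. This gives the same bound, with a larger constant, on the disc $|z|\le C_1\sigma$.

If $z$ is imaginary or $|z|\le\lambda/4$, then $|z-t_m|\ge(|z|+|t_m|)/3$. Two of the $t_m$ are at least $\sigma$, and for these the ratio $(\sigma+|t_m|)/|z-t_m|$ is at most 6. Together with (7), this gives
$$|f(z)|\le C\eta\sigma^2\Big(1+\frac\sigma{|z|+\lambda}\Big)^{2d-2}\qquad\text{if }|z|\le\lambda/4\text{ or }z\in\mathrm i[0,n].\tag{8}$$

Put $e(y)=\|\Gamma(\mathrm iy)-\hat\Gamma(\mathrm iy)\|_{\max}$. By (6), the entries of $\Gamma-\hat\Gamma$ have the form $-(f(z)-f(0)-f'(0)z)/z^2$. Cauchy's estimate and the maximum principle on $|z|\le\lambda/4$ give the first of the bounds
$$e(y)\le C\eta\theta^d\quad(0\le y\le\lambda/4),\qquad e(y)\le4\ell\quad(y\ge0).\tag{9}$$
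The second follows from $\|\Gamma(\mathrm iy)\|_{\max}\le2\ell$ and its analogue for $\hat\Gamma$.

**Step 3: restoring the vertices in $S$.** Let $\Pi(z)=U\Lambda(\Lambda-z)^{-1}U^T$. Then $\Pi(0)=UU^T$, and $\Pi(z)=I-z(z-P)^{-1}$ for imaginary $z\ne0$. The Schur complement of $z-B$ in $z-P$ is
$$z-Y^TBY-Y^TB^2(z-B)^{-1}Y=z(I+\Gamma(z)).$$
Therefore $\Pi(z)_{SS}=I-(I+\Gamma(z))^{-1}$ on the imaginary axis, including zero by continuity. There the absolute row and column sums of $\Gamma$ are at most $2\ell|S|\le1/2$, so those of $(I+\Gamma)^{-1}$ are at most 2. The resolvent identity yields
$$|\Pi(\mathrm iy)_{ij}-\hat\Pi(\mathrm iy)_{ij}|\le4e(y),\qquad y\ge0.\tag{10}$$

### B.3 Bounding the Risks

Denote the three terms of the minimum in (3) by $r_1$, $r_2(t)$ and $r_3(t)$. If $r_2(t)>r_3(t)\log n$ for some $t\le\sigma$, then $\rho>n^{-1/2}\log n$, and the preceding sections apply. Both losses are at most $2\sqrt n$, while $r(\lambda),r_\star\ge1/n$. We may therefore ignore the event that $P$ does not survive.

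*Subspace.* If $\ell\le r_3(\lambda)\log n$, then $\ell\le r(\lambda)\log n$, and a constant estimator suffices by Observation 1. Otherwise $r_2(\lambda)>r_3(\lambda)\log n$ and $r(\lambda)=r_3(\lambda)$. Since $i,j$ were arbitrary, (9) and (10) give
$$\|UU^T-\hat U\hat U^T\|_{\max}\le C\eta\theta^d=Cr(\lambda)\sqrt{\log n}.$$
Lemma 6 below converts this into the required bound.

*Latent positions.* Since $\mu\ge\sqrt n$, we have $r_3(\sigma)\le r_1$. Let $t_0$ be the smallest $t\in[\lambda,\sigma]$ with $r_2(t)\wedge r_3(t)\le r_1$. Then $r(t_0)=r_2(t_0)\wedge r_3(t_0)$, and either $t_0=\lambda$ or $r(t_0)=r_1$.

If $r_2(t_0)\le r_3(t_0)\log n$, then Observation 1 gives $\|x_i\|^2\le2t_0r(t_0)\log n$ throughout $\mathcal H$, so a constant estimator suffices.

Otherwise $r(t_0)=r_3(t_0)$. Put $E=r(t_0)\sqrt{\log n}$. Let $t=\lambda/4$ if $t_0=\lambda$, and $t=t_0$ otherwise. By (9) and (8),
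$$e(y)\le CE\quad(0\le y\le t),\qquad|f(\mathrm iy)|\le Ct^2E\quad(t\le y\le n).$$
Taking real parts in (6) at $z=\mathrm it$ removes the linear term and shows that $|f(0)|\le Ct^2E$. Since $\|P-\hat P\|_{\max}\le\rho$, a second use of (6) gives
$$e(y)\le Ct^2E/y^2+\rho/y,\qquad t\le y\le n.$$

Now $\operatorname{Re}\Pi(\mathrm iy)=P^2(P^2+y^2)^{-1}$ has entries of modulus at most $n\rho^2/y^2$, and
$$|P|=\frac2\pi\int_0^\infty\operatorname{Re}\Pi(\mathrm iy)\,dy.$$
Split this integral at $t$ and $n$, and apply (10) on the first two pieces. We obtain
$$\big\||P|-|\hat P|\big\|_{\max}\le C(tE+\rho\log n)\le Cr_\star\log n,$$
where we used $\rho\le\sigma/\sqrt n\le t_0r_3(t_0)\le r_\star$. The same bound follows for $P_\pm=(|P|\pm P)/2$. Apply Lemma 6 separately to the first $p$ and the last $q$ columns of $X$ and $\hat X$ to finish the proof. ∎

## C Technical Lemmas

We use five published inequalities, with absolute constants.

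* **(F1)** If an $n\times n$ matrix $H$ has independent centered entries with modulus at most $K$ and variance at most $\varsigma^2$, then $\mathbb P(\|H\|>C\varsigma\sqrt n+t)\le2ne^{-ct^2/K^2}$ (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation).
* **(F2)** Let $f$ be a function of independent two-valued variables, and let $\Delta_ef$ be its change when variable $e$ is flipped. Then $\|f-\mathbb Ef\|_{L^m}\le C\sqrt m\,\|(\sum_e|\Delta_ef|^2)^{1/2}\|_{L^m}$ for $m\ge2$ (Boucheron et al., 2005, Theorem 2).
* **(F3)** If $\xi$ has independent coordinates, $\xi'$ is an independent copy and $K$ has zero diagonal, then $\mathbb P(|\xi^TK\xi|>t)\le C\,\mathbb P(C|\xi^TK\xi'|>t)$ (de la Peña and Montgomery-Smith, 1995).
* **(F4)** Centered jointly Gaussian variables satisfy $\mathbb P(\bigcap_m\{|\xi_m|\le t_m\})\ge\prod_m\mathbb P(|\xi_m|\le t_m)$ (Šidák, 1967).
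* **(F5)** Positive semidefinite matrices satisfy $\|K_1^{1/2}-K_2^{1/2}\|_F^2\le\|K_1-K_2\|_*$ (Powers and Størmer, 1970).

*Proof of Lemma 4.* Constants here depend on $k$. Put $\delta=n^{-11}$ and $\epsilon=1/(2^{14}k)$. Start with $S=\{i,j\}$, and let $\Sigma=\delta^2I+\sum_{v\notin S}a_va_v^T$. While some $v\notin S$ has $a_v^T\Sigma^{-1}a_v>\epsilon$, add it to $S$ and update $\Sigma$. Each step multiplies $\det\Sigma$ by at most $1-\epsilon$, and always $\delta^{2k}\le\det\Sigma\le(n+1)^k$. The process therefore stops with $|S|\le C\log n$. For $v\notin S$, put $b_v=\Sigma^{-1/2}a_v$. Then $\|b_v\|^2\le\epsilon$ and $\sum_{v\notin S}\|b_v\|^2\le k$.

Condition on $S\subseteq V_0$, which has probability $4^{-|S|}\ge n^{-C}$. For $l=1,2,3$, define
$$f_l=\frac14\sum_{v\notin S}b_v-\sum_{v\in V_l}b_v,\qquad\Sigma_l=\frac{\delta^2}4\Sigma^{-1}+\sum_{v\in V_l}b_vb_v^T.$$
Independence gives $\mathbb E\|f_l\|^2\le k$ and $\mathbb E\|\Sigma_l-I/4\|_F^2\le\epsilon k$. By Markov's inequality, with probability at least $1/2$ we have $\|f_l\|\le4\sqrt k$ and $\Sigma_l\succeq I/8$ for all three $l$. Fix such a partition.

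Put $h_v=b_v^T\Sigma_l^{-1}f_l$ for $v\in V_l$, and $h_v=0$ on $V_0$. Then $\|h\|_\infty\le32\sqrt{\epsilon k}=1/4$ and $\|h\|^2\le\sum_lf_l^T\Sigma_l^{-1}f_l\le C$. Moreover
$$\sum_{v\in V_l}(1+h_v)a_v-\frac14\sum_{v\notin S}a_v=-\frac{\delta^2}4\Sigma^{-1/2}\Sigma_l^{-1}f_l,$$
which has norm at most $C\delta$. The conclusion thus holds whenever $\beta-\mathbf 1\in h+\mathcal K$, where
$$\mathcal K=\Big\{x:\ \|x\|_\infty\le\tfrac14,\ \ \Big\|\sum_{v\in V_l}x_va_v\Big\|_\infty\le\delta\ \text{ for }l=1,2,3\Big\}.$$
By (F4), $\mathbb P(\beta-\mathbf 1\in\mathcal K)\ge(1-2n^{-2})^n(c\delta/\sqrt n)^{3k}\ge n^{-C}$. Since $\mathcal K$ is symmetric, the Gaussian density formula and $\cosh\ge1$ give
$$\mathbb P(\beta-\mathbf 1\in h+\mathcal K)\ge e^{-32\|h\|^2\log n}\,\mathbb P(\beta-\mathbf 1\in\mathcal K)\ge n^{-C}.$$
Multiplying the three probabilities proves the lemma. ∎

*Proof of Lemma 5.* Put $z=\mathrm iy$, $H=A^\omega-P^\omega$ and $R_0=R_P(y)$. Each unordered pair occurs at most once in $H$. Its entries are therefore independent and centered, with modulus at most 6 and variance at most $36\rho$. Since $\sigma^2\ge\sqrt n$, (F1) lets us choose $C_1$ so that $\mathcal E=\{\|H\|\le C_1\sigma/12\}$ has probability at least $1-e^{-c\sqrt n}$.

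Let $R=R_A(y)$ when $\|H\|\le C_1\sigma/6$, and $R=0$ otherwise. By stability, this is well defined and $\|R\|\le6$. Below, constants may depend on $L$, and each high-probability bound is taken with failure probability at most $n^{-L-2}$.

Fix deterministic unit vectors $x,x'$. On $\mathcal E$, flipping one entry preserves $\|H\|\le C_1\sigma/6$, and the Sherman–Morrison formula gives
$$|\Delta_{vw}(x^TRx')|\le Cy^{-1}|(R^Tx)_v|\,|(Rx')_w|.\tag{11}$$
The sum of squares of these differences is at most $C/\sigma^2$ on $\mathcal E$, and at most $Cn^2$ always. Applying (F2) with $m\asymp\log n$, we see that $x^TRx'$ is within $C\sqrt{\log n}/\sigma$ of its mean with high probability.

For the mean, the resolvent identity gives
$$\mathbb E\,x^T(R-R_0)x'=\frac1z\sum_{v,w}(R_0^Tx)_v\,\mathbb E[H_{vw}(Rx')_w]+O(e^{-c\sqrt n}).$$
Conditioning on the other entries shows that $|\mathbb E[H_{vw}\psi]|\le6\rho\,\mathbb E|\Delta_{vw}\psi|$ for any function $\psi$ of $H$. By (11) and Cauchy–Schwarz, the modulus of the right side above is at most
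$$\frac{C\rho}{y^2}\,\mathbb E\sum_{v,w}|(R_0^Tx)_v|\,|R_{wv}|\,|(Rx')_w|+Cn^2e^{-c\sqrt n}\le\frac C{\sqrt n},$$
since $\|R\|_F\le6\sqrt n$. Hence, with high probability,
$$|x^T(R-R_0)x'|\le C\sqrt{\log n}/\sigma.\tag{12}$$

Write $A^{\omega,i}=a_i+\xi_i$, where $a_i=P^{\omega,i}$ has entries at most $\sqrt2\rho$. Let $R^\circ$ be $R$ with its diagonal removed, so that $\|R^\circ\|\le12$. On $\mathcal E$ we have $T_{ij}=(a_i+\xi_i)^TR^\circ(a_j+\xi_j)$. First,
$$a_i^TR^\circ a_j-\tau_{ij}=a_i^T(R-R_0)a_j-\sum_va_{iv}a_{jv}(R_{vv}-1).$$
The matrix $R_0-I$ has rank at most $3d$ and norm at most 4, so $\sum_v|(R_0)_{vv}-1|\le12d$. Apply (12) to $a_i,a_j$ after normalization, and to each pair $e_v,e_v$. The display then has modulus at most $Cn\rho^2\sqrt{\log n}/\sigma+C\rho^2\le C\rho\sqrt{n\log n}$.

Since $i,j\in V_0$, the vectors $\xi_i,\xi_j$ are independent of $R$. Hoeffding's inequality bounds the two terms linear in these vectors by $C\rho\sqrt{n\log n}$.

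For the quadratic term, $\xi_i$ and $\xi_j$ are independent if $i\ne j$, and (F3) reduces the case $i=j$ to independent vectors. The Chernoff and Hoeffding inequalities give $\|R^\circ\xi_j\|\le C\sigma$ and $\|R^\circ\xi_j\|_\infty\le C\sqrt{\log n}$ with high probability. Bernstein's inequality in $\xi_i$ then yields
$$|\xi_i^TR^\circ\xi_j|\le C\sigma\sqrt{\rho\log n}+C\log^{3/2}n\le C\rho\sqrt{n\log n},$$
because $\rho\sqrt n\ge\log n$. A union bound completes the proof. ∎

**Lemma 6.** If $X,Y\in\mathbb R^{n\times k}$ and $\|XX^T-YY^T\|_{\max}\le\epsilon^2$, then
$$\min_{W\in\mathbb O_k}\|X-YW\|_{2,\infty}\le(2k)^{3/2}\epsilon.$$

*Proof.* Let $m\le2k$ be the rank of $[X\ Y]$, and choose a set $\mathcal I$ of $m$ rows spanning the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $\|X-YW\|_{2,\infty}\le\sqrt m\,\|X_{\mathcal I}-Y_{\mathcal I}W\|_F$ for every $W$.

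Put $K_1=X_{\mathcal I}X_{\mathcal I}^T$ and $K_2=Y_{\mathcal I}Y_{\mathcal I}^T$. The orthogonal Procrustes formula and (F5) give
$$\min_W\|X_{\mathcal I}-Y_{\mathcal I}W\|_F^2=\operatorname{tr}K_1+\operatorname{tr}K_2-2\|K_2^{1/2}K_1^{1/2}\|_*\le\|K_1^{1/2}-K_2^{1/2}\|_F^2\le\|K_1-K_2\|_*\le m^2\epsilon^2.$$
Combining the two bounds proves the lemma. ∎
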